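\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{Assumption}{Assumption}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\xb}{\overline{\mathbf{x}}}
\newcommand{\tf}{\tilde f}

\begin{document}

\title{Parallel Restarted SGD with Learning Rate Decay:\\ Tight Rates for Model Averaging in Terms of Negative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Model averaging lets $N$ workers train a common model while communicating only once every $I$ iterations. Its standard non-convex guarantees charge both the gradient noise and the drift between workers to the smoothness modulus $L$. For a wide neural network, however, the negative curvature $\rho\le L$ of the loss can be far smaller than $L$. This paper shows that plain model averaging benefits from this gap once training ends with a short learning rate decay. For a small target gradient norm, the number of iterations falls by a factor $L/\rho$ and the number of communication rounds by a factor $\sqrt{L/\rho}$, compared with the best earlier bound that we know for the method, and the linear speedup is preserved. We also prove a bound on the number of rounds that does not depend on $L$. No assumption beyond those of \citet{YYZ19} is needed. A matching lower bound shows that, over a wide range of parameters, other choices of learning rates and averaging times can gain only a constant factor.
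\end{abstract}

\section{Introduction}

Suppose that $N$ workers, each with its own data distribution $\mathcal D_i$, train one model by solving
\begin{align}
\min_{\x\in\mathbb R^m}\quad f(\x)\overset{\Delta}{=}\frac1N\sum_{i=1}^N f_i(\x),\qquad f_i(\x)\overset{\Delta}{=}\E_{\zeta_i\sim\mathcal D_i}[F_i(\x;\zeta_i)].\label{eq:problem}
\end{align}
Each $f_i$ is $L$-smooth and may be non-convex. In iteration $t$, worker $i$ draws a fresh independent sample $\zeta_i^t$ and computes $\mathbf G_i^t=\nabla F_i(\x_i^{t-1};\zeta_i^t)$, an unbiased estimate of $\nabla f_i(\x_i^{t-1})$ with variance at most $\sigma^2$. All workers start from a point $\x^0$ with $f(\x^0)-\inf f\le\Delta$.

In {\bf model averaging}, also called local SGD \citep{Stich19} or {\bf parallel restarted SGD (PR-SGD)}, the workers run SGD separately and average their models every $I$ iterations. Thus $T$ iterations cost $R=T/I$ communication rounds. If the stochastic gradients have second moments at most $G^2$, the main theorem of \citet{YYZ19} bounds the expected squared gradient norm at a random averaged iterate by
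\begin{align}
\frac{2\Delta}{\gamma T}+\frac{L\gamma\sigma^2}{N}+4L^2\gamma^2I^2G^2,\label{eq:source}
\end{align}
where $\gamma\le1/L$ is the learning rate. This gives an $O(1/\sqrt{NT})$ rate with $I=O(T^{1/4}/N^{3/4})$.

Later analyses \citep{YJY19,Koloskova20} replace $G^2$ by
\[
\nu^2\overset{\Delta}{=}\kappa^2+\sigma^2/I,
\]
where $\kappa$ bounds the dissimilarity of the gradients $\nabla f_i$. The work closest to ours is \citet{Luo25}. For losses whose curvature is at least $-\rho$, it proves that model averaging has rate
\begin{align}
O\Big(\frac{L\Delta}{T}+\frac{\rho\Delta}{R}+\sqrt{\frac{L\Delta\sigma^2}{NT}}+\Big(\frac{L^2\Delta^2\nu^2}{R^2}\Big)^{1/3}\Big).\label{eq:luo}
\end{align}
This is the best bound that we know without a Lipschitz Hessian. Its last two terms, which dominate in long runs, gain nothing from a small $\rho$. Finer results are available for objective values in convex problems \citep{Woodworth20,Glasgow22,Patel26}.

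Other methods change the update rule. {\bf Mini-batch SGD} with large batches and {\bf SCAFFOLD} \citep{Karimireddy20} reach gradient norm $\epsilon$ in $O(L\Delta/\epsilon^2)$ rounds. {\bf Proximal methods} exploit a small $\rho$ by solving regularized subproblems. In this way \citet{AllenZhu18} replaces $L$ by $\rho$ in the leading sample cost, and \citet{WangSrebro19} use acceleration to obtain $\widetilde O(\sqrt{\rho L}\Delta/\epsilon^2)$ rounds. \citet{YuanLi22} give FedProx a guarantee that is independent of $L$, stated for the gradient of the Moreau envelope.

It is natural to ask whether model averaging itself can exploit a small $\rho$. We show that it can, for the true gradient and with no change other than a final learning rate decay. Up to constants, the factors $L$ and $L^2$ in \eqref{eq:source} become $\rho$ and $\rho L$. After tuning, the rate is $O(\mathcal E)$, where
\begin{align}
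\mathcal E\overset{\Delta}{=}\frac{L\Delta}{T}+\frac{\rho\Delta}{R}+\sqrt{\frac{\rho\Delta\sigma^2}{NT}}+\mathcal C,\qquad
\mathcal C\overset{\Delta}{=}\min\Big\{\Big(\frac{\rho L\Delta^2\nu^2}{R^2}\Big)^{1/3},\ \Big(\frac{\rho\Delta\nu^2}{R}\Big)^{1/2}\Big\}.\label{eq:rate}
\end{align}
Both dominant terms of \eqref{eq:luo} improve by powers of $L/\rho$. We also prove that $\mathcal E$ is the best possible order for model averaging, even if the learning rate and the averaging interval change from round to round (Corollary~\ref{cor:tight} gives the parameter range). When $\rho$ is of order $L$, we recover the known rate, and the lower bound shows that no gain is possible.

\section{Parallel Restarted SGD with Decay and Its Performance Analysis}

We work under the following assumption.

\begin{Assumption}\label{ass:basic}~
\begin{enumerate}
\item {\bf Curvature:} Each $f_i$ has an $L$-Lipschitz gradient, and $\rho\in(0,L]$ is a number for which every $\tf_i\overset{\Delta}{=}f_i+\frac\rho2\Vert\cdot\Vert^2$ is convex.
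\item {\bf Noise and dissimilarity:} For all $\x$ and $i$,
\[
\E\Vert\nabla F_i(\x;\zeta_i)-\nabla f_i(\x)\Vert^2\le\sigma^2,\qquad \frac1N\sum_{j=1}^N\Vert\nabla f_j(\x)-\nabla f(\x)\Vert^2\le\kappa^2 .
\]
\end{enumerate}
\end{Assumption}

The assumptions of \citet{YYZ19} imply Assumption~\ref{ass:basic}. Indeed, $\rho=L$ is always valid, and bounded second moments allow us to take $\sigma,\kappa\le G$.

\begin{algorithm}
\caption{PR-SGD$(\y,\eta,n)$ with averaging interval $I$}\label{alg:base}
\begin{algorithmic}[1]
\State Set $\x_i^0=\y$ for every worker $i$.
\For{$t=1$ to $n$}
\State Every worker computes $\x_i^t=\x_i^{t-1}-\eta\mathbf G_i^t$.
\State If $I$ divides $t$, or $t=n$, replace every $\x_i^t$ by $\frac1N\sum_{j}\x_j^t$.
\EndFor
\State Return the common model.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{PR-SGD with Learning Rate Decay}\label{alg:decay}
\begin{algorithmic}[1]
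\State {\bf Input:} $\x^0$, a learning rate $\gamma$, an interval $I$ and a multiple $T$ of $I$.
\State Let $S=\lceil\log_2(2L/\rho)\rceil$, and let $H$ be the largest multiple of $I$ with $H\le1/(2\gamma\rho)$.
\State Draw $n$ uniformly from $\{0,\ldots,T-1\}$ and set $\y^0=\text{PR-SGD}(\x^0,\gamma,n)$.
\For{$k=1$ to $S$}
\State Set $\gamma_k=2^{-k}\gamma/S$ and $\y^k=\text{PR-SGD}(\y^{k-1},\gamma_k,SH)$.
\EndFor
\State Return $\y^S$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:decay} is a single run of model averaging that returns its last iterate. Its first phase produces the random iterate to which \eqref{eq:source} refers. The $S$ decay stages add at most $S^2/(2\gamma\rho)$ iterations. Step decay is common in practice, and \citet{Ge19} proved its benefit for least squares. From now on we require
\begin{align}
0<\gamma\le\min\Big\{\frac1{8L},\frac1{4\rho I}\Big\},\label{eq:step}
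\end{align}
and we define
\[
\Sigma^2\overset{\Delta}{=}\frac{\sigma^2}{N}+\min\{1,\gamma L(I-1)\}\,I\nu^2 .
\]

Consider one call of Algorithm~\ref{alg:base} with rate $\eta\le\gamma$. We call the iterations between two consecutive averagings an epoch. The mean $\xb^t=\frac1N\sum_i\x_i^t$ is not changed by averaging, so $\xb^{t+1}=\xb^t-\frac\eta N\sum_i\mathbf G_i^{t+1}$.

The factor $L^2$ in \eqref{eq:source} arises from bounding the norm of the gradient error in this update. We instead measure the error in function value, as is done for convex problems \citep{Stich19,Woodworth20}. Define
\[
D_i(\x,\y)\overset{\Delta}{=}\tf_i(\x)-\tf_i(\y)-\langle\nabla\tf_i(\y),\x-\y\rangle,\qquad B^t\overset{\Delta}{=}\frac1N\sum_{i=1}^ND_i(\xb^t,\x_i^t).
\]
Since $\tf_i$ is convex and $2L$-smooth, we have \citep[Theorem 2.1.5]{Nesterov04}
\begin{align}
\frac1{4L}\Vert\nabla\tf_i(\x)-\nabla\tf_i(\y)\Vert^2\le D_i(\x,\y)\le L\Vert\x-\y\Vert^2.\label{eq:coco}
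\end{align}
Positive curvature can make $B^t$ large, but it also pulls the workers toward each other. The first lemma balances these two effects and gives a bound that stays finite as $L$ grows.

\begin{Lem}\label{lm:drift}
Under Assumption~\ref{ass:basic} and \eqref{eq:step}, every full epoch of Algorithm~\ref{alg:base} with $\eta\le\gamma$, starting at time $t_0$, satisfies
\[
\frac1I\sum_{t=t_0}^{t_0+I-1}\E[B^t]\le5\eta\min\{1,\eta L(I-1)\}\,I\nu^2 .
\]
\end{Lem}
\begin{proof}
Shift time so that $t_0=0$. Let $V^t=\frac1N\sum_i\E\Vert\x_i^t-\xb^t\Vert^2$, where $V^I$ is evaluated just before averaging. Then $V^0=0$. Fix $t<I$ and put $\theta=1+\eta\rho$ and
\[
\mathbf d_i=\x_i^t-\xb^t,\qquad\w_i=\nabla\tf_i(\x_i^t)-\nabla\tf_i(\xb^t),\qquad\mathbf b_i=\nabla f_i(\xb^t)-\nabla f(\xb^t).
\]
The local update gives
\begin{align}
\x_i^{t+1}-\big(\xb^t-\eta\nabla f(\xb^t)\big)=\theta\mathbf d_i-\eta\w_i-\eta\mathbf b_i-\eta\big(\mathbf G_i^{t+1}-\nabla f_i(\x_i^t)\big).\label{eq:dev}
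\end{align}
By \eqref{eq:coco},
\[
\langle\w_i,\mathbf d_i\rangle=D_i(\xb^t,\x_i^t)+D_i(\x_i^t,\xb^t)\ge D_i(\xb^t,\x_i^t)+\frac{\Vert\w_i\Vert^2}{4L}.
\]
Since $\theta\ge1$ and $\eta\le1/(2L)$, this implies
\begin{align}
\Vert\theta\mathbf d_i-\eta\w_i\Vert^2\le\theta^2\Vert\mathbf d_i\Vert^2-2\eta D_i(\xb^t,\x_i^t).\label{eq:contract}
\end{align}
With $q=(1+1/I)\theta^2$, we obtain
\begin{align*}
V^{t+1}&\overset{(a)}{\le}\frac1N\sum_{i=1}^N\E\Vert\theta\mathbf d_i-\eta\w_i-\eta\mathbf b_i\Vert^2+\eta^2\sigma^2\\
&\overset{(b)}{\le}\Big(1+\frac1I\Big)\big(\theta^2V^t-2\eta\E[B^t]\big)+(1+I)\eta^2\kappa^2+\eta^2\sigma^2\\
&\le qV^t-2\eta\E[B^t]+2\eta^2I\nu^2,
\end{align*}
where (a) uses \eqref{eq:dev}, unbiasedness, and the fact that the mean minimizes the sum of squared distances; and (b) uses Young's inequality and \eqref{eq:contract}.

By \eqref{eq:step}, $1\le q^I\le e^{3/2}<5$. Since $B^s\ge0$, unrolling the recursion gives
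\begin{align}
V^t+2\eta\sum_{s<t}\E[B^s]\le10\,t\,\eta^2I\nu^2,\qquad 0\le t\le I.\label{eq:unroll}
\end{align}
Taking $t=I$ bounds the average of $\E[B^t]$ by $5\eta I\nu^2$. Also, \eqref{eq:coco} and \eqref{eq:unroll} give $\E[B^t]\le LV^t\le10Lt\eta^2I\nu^2$. The average of this bound over $t<I$ is $5L(I-1)\eta^2I\nu^2$.
\end{proof}

Put $Z^t\overset{\Delta}{=}3\eta B^t+\eta^2\sigma^2/N$. By Lemma~\ref{lm:drift}, whenever $n$ is a multiple of $I$,
\begin{align}
\sum_{t=0}^{n-1}\E[Z^t]\le15\,n\,\eta^2\Sigma^2.\label{eq:Z}
\end{align}
The next lemma compares one step of the mean with one exact gradient step from another point $\z$. The symbol $\E_t$ denotes expectation conditional on the history up to iteration $t$.

\begin{Lem}\label{lm:step}
Under the conditions of Lemma~\ref{lm:drift}, let $\z$ be determined by the history up to iteration $t$, and let $\alpha\in[0,1/2]$. Then
\[
\E_t\big\Vert\xb^{t+1}-\z+\eta\nabla f(\z)-\alpha(\xb^t-\z)\big\Vert^2\le(1+\eta\rho-\alpha)^2\Vert\xb^t-\z\Vert^2+Z^t .
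\]
\end{Lem}
\begin{proof}
Let $\theta=1+\eta\rho-\alpha\in[\frac12,\frac98]$ and $\w=\frac1N\sum_i(\nabla\tf_i(\x_i^t)-\nabla\tf_i(\z))$. The vector on the left has conditional mean $\theta(\xb^t-\z)-\eta\w$. Its conditional variance is at most $\eta^2\sigma^2/N$, because the workers sample independently. Moreover,
\[
\langle\w,\xb^t-\z\rangle\overset{(a)}{=}\frac1N\sum_{i=1}^N\big[D_i(\xb^t,\z)+D_i(\z,\x_i^t)-D_i(\xb^t,\x_i^t)\big]\overset{(b)}{\ge}\frac{\Vert\w\Vert^2}{4L}-B^t,
\]
where (a) is checked by expanding $D_i$; and (b) uses $D_i(\xb^t,\z)\ge0$, \eqref{eq:coco} and Jensen's inequality. Therefore
\[
\Vert\theta(\xb^t-\z)-\eta\w\Vert^2\le\theta^2\Vert\xb^t-\z\Vert^2+2\theta\eta B^t-\eta\Big(\frac\theta{2L}-\eta\Big)\Vert\w\Vert^2 .
\]
The claim follows because $2\theta\le3$ and $\theta/(2L)\ge\eta$.
\end{proof}

We also need a property of exact gradient descent. It is a discrete, weakly convex version of a classical estimate for convex gradient flows \citep[Theorem 4.0.4]{AGS08}. We will apply it once per decay stage, so it matters that its leading factor is close to one.

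\begin{Lem}\label{lm:gd}
Let $f$ be $L$-smooth with $f+\frac\rho2\Vert\cdot\Vert^2$ convex, where $0<\rho\le L$. Let $\z^{j+1}=\z^j-\eta\nabla f(\z^j)$ with $\eta\le1/(8L)$. If $J\ge2$ and $s=\eta J\le1/(4\rho)$, then for every $\uu$,
\[
\Vert\nabla f(\z^J)\Vert^2\le e^{6\rho s+\eta L+2/J}\Big(\Vert\nabla f(\uu)\Vert^2+\frac{\Vert\z^0-\uu\Vert^2}{s^2}\Big).
\]
\end{Lem}
\begin{proof}
Let $\theta=1+\eta\rho$ and $g_j=\Vert\nabla f(\z^j)\Vert$. The calculation leading to \eqref{eq:contract}, applied to $f$, shows that a gradient step is a $\theta$-Lipschitz map. Applying this to $\z^j$ and $\z^{j+1}$ gives $g_{j+1}\le\theta g_j$. Smoothness gives the descent inequality $f(\z^j)-f(\z^{j+1})\ge\eta(1-\eta L/2)g_j^2$. Hence, for $j\le J$,
\begin{align}
f(\z^j)-f(\z^J)\ge\eta(J-j)\Big(1-\frac{\eta L}2\Big)\theta^{-2J}g_J^2 .\label{eq:gd1}
\end{align}
Next, $\langle\nabla f(\z^j),\z^j-\uu\rangle\ge f(\z^j)-f(\uu)-\frac\rho2\Vert\z^j-\uu\Vert^2$, and the descent inequality gives $\eta g_j^2\le2(f(\z^j)-f(\z^{j+1}))$. Expanding the square therefore yields
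\[
\Vert\z^{j+1}-\uu\Vert^2\le\theta\Vert\z^j-\uu\Vert^2-2\eta\big(f(\z^{j+1})-f(\uu)\big).
\]
Let $s'=\eta\sum_{j=1}^J\theta^{J-j}$. Unrolling, and using $f(\z^j)\ge f(\z^J)$ and $\theta\ge1$, we get
\begin{align}
\Vert\z^J-\uu\Vert^2+2s'\big(f(\z^J)-f(\uu)\big)+2\eta\sum_{j=1}^J\big(f(\z^j)-f(\z^J)\big)\le\theta^J\Vert\z^0-\uu\Vert^2 .\label{eq:gd2}
\end{align}
Here $s'\le\theta^Js$ and $\rho s'=\theta^J-1\le e^{\rho s}-1\le1.2\rho s\le0.3$. With $d=\Vert\z^J-\uu\Vert$, the curvature bound at $\uu$ shows that the first two terms of \eqref{eq:gd2} sum to at least
\[
(1-\rho s')d^2-2s'\Vert\nabla f(\uu)\Vert d\ge-\frac{s'^2\Vert\nabla f(\uu)\Vert^2}{1-\rho s'} .
\]
Substituting this and \eqref{eq:gd1} into \eqref{eq:gd2} gives
\[
s^2\Big(1-\frac1J\Big)\Big(1-\frac{\eta L}2\Big)g_J^2\le\frac{\theta^{4J}}{1-\rho s'}\big(s^2\Vert\nabla f(\uu)\Vert^2+\Vert\z^0-\uu\Vert^2\big).
\]
To finish, use $\theta^J\le e^{\rho s}$ and the inequality $1/(1-y)\le e^{3y/2}$ for $y\in[0,1/2]$.
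\end{proof}

\begin{Thm}\label{thm:main}
Let Assumption~\ref{ass:basic} and \eqref{eq:step} hold. Algorithm~\ref{alg:decay} runs for at most $T+S^2/(2\gamma\rho)$ iterations, and for an absolute constant $C$,
\begin{align}
\E\Vert\nabla f(\y^S)\Vert^2\le C\Big(\frac\Delta{\gamma T}+\frac{\rho\gamma\sigma^2}{N}+\rho\gamma I\nu^2\min\{1,\gamma L(I-1)\}\Big).\label{eq:main}
\end{align}
In particular, if the second moments are at most $G^2$, then
\[
\E\Vert\nabla f(\y^S)\Vert^2\le C\Big(\frac\Delta{\gamma T}+\frac{\rho\gamma\sigma^2}{N}+2\rho L\gamma^2I^2G^2\Big).
\]
\end{Thm}
\begin{proof}
By \eqref{eq:step}, $H\ge1/(4\gamma\rho)\ge2$. Thus $\lambda\overset{\Delta}{=}1/(\gamma H)$ lies in $[2\rho,4\rho]$, and $\gamma\lambda\le1/2$. We attach a comparison point $\uu^k$ to each $\y^k$ and track
\[
a_k=\E\Vert\nabla f(\uu^k)\Vert^2,\qquad r_k^2=\E\Vert\y^k-\uu^k\Vert^2 .
\]

{\bf Step 1: the constant rate phase.} Following \citet{DD19}, we use the Moreau envelope
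\[
\Phi(\x)=\min_\z\Big\{f(\z)+\frac\lambda2\Vert\z-\x\Vert^2\Big\}
\]
as a potential. Its minimizer $p(\x)$ is unique because $\lambda>\rho$, and it satisfies $\nabla f(p(\x))=\lambda(\x-p(\x))$.

Imagine that the first phase runs for all $T$ iterations, so that $\y^0=\xb^n$. Apply Lemma~\ref{lm:step} with $\z=p(\xb^t)$ and $\alpha=\gamma\lambda$. The vector on its left side is then $\xb^{t+1}-\z$, and $(1+\gamma\rho-\gamma\lambda)^2\le1-\gamma\lambda/2$. Hence
\[
\E_t[\Phi(\xb^{t+1})]\le f(\z)+\frac\lambda2\E_t\Vert\xb^{t+1}-\z\Vert^2\le\Phi(\xb^t)-\frac\gamma4\Vert\nabla f(p(\xb^t))\Vert^2+\frac\lambda2Z^t .
\]
Sum over $t<T$, and use \eqref{eq:Z} and $\inf f\le\Phi\le f$. With $\uu^0=p(\y^0)$, this gives
\begin{align}
a_0\le\frac{4\Delta}{\gamma T}+30\lambda\gamma\Sigma^2,\qquad r_0^2=\frac{a_0}{\lambda^2}.\label{eq:a0}
\end{align}

{\bf Step 2: each decay stage stays close to gradient descent.} For $k\ge1$, let $\uu^k$ be the result of $SH$ exact gradient steps on $f$ with rate $\gamma_k$, started from $\y^{k-1}$. Put $s_k=\gamma_kSH=2^{-k}/\lambda$, so that $\rho s_k\le2^{-k-1}$.

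Apply Lemma~\ref{lm:step} in stage $k$, with $\alpha=0$ and with $\z$ the current exact iterate. The two sequences start at the same point, so \eqref{eq:Z} gives
\begin{align}
r_k^2\le(1+\gamma_k\rho)^{2SH}\cdot15SH\gamma_k^2\Sigma^2\le25s_k\gamma_k\Sigma^2=\frac{25\,\lambda\gamma\Sigma^2}{S}\,s_k^2 .\label{eq:rk}
\end{align}

{\bf Step 3: chaining the stages.} Apply Lemma~\ref{lm:gd} pathwise with $\z^0=\y^{k-1}$ and $\uu=\uu^{k-1}$, and take expectations:
\[
a_k\le e^{c_k}\Big(a_{k-1}+\frac{r_{k-1}^2}{s_k^2}\Big),\qquad c_k=6\rho s_k+\gamma_kL+\frac2{SH}.
\]
We have $\sum_{k=1}^Sc_k\le3+\frac18+1<\ln62$. Therefore
\begin{align}
\E\Vert\nabla f(\y^S)\Vert^2&\overset{(a)}{\le}2a_S+2L^2r_S^2\le124\Big(a_0+\sum_{k=1}^S\frac{r_{k-1}^2}{s_k^2}\Big)+2L^2r_S^2\label{eq:chain}\\
&\overset{(b)}{\le}124\big(5a_0+100\lambda\gamma\Sigma^2\big)+4\lambda\gamma\Sigma^2,\nonumber
\end{align}
where (a) uses smoothness; and (b) uses $r_0^2/s_1^2=4a_0$, \eqref{eq:rk}, $s_{k-1}=2s_k$ and $Ls_S\le1/4$. Now \eqref{eq:main} follows from \eqref{eq:a0} and $\lambda\le4\rho$. The second claim follows from $\nu^2\le2G^2$.
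\end{proof}

Tuning $\gamma$ gives the rate announced in \eqref{eq:rate}.

\begin{Cor}\label{cor:rate}
Let Assumption~\ref{ass:basic} hold, let $R=T/I$, and choose $\gamma=\Delta/(8T\mathcal E)$.
\begin{enumerate}
\item Algorithm~\ref{alg:decay} satisfies $\E\Vert\nabla f(\y^S)\Vert^2=O(\mathcal E)$.
\item If $\mathcal E\le\rho\Delta/(4S^2)$, it uses at most $2T$ iterations and $2R$ communication rounds.
\end{enumerate}
\end{Cor}
\begin{proof}
The first two terms of $\mathcal E$ ensure \eqref{eq:step}. The three terms in \eqref{eq:main} are at most
\[
8\mathcal E,\qquad\frac{\rho\Delta\sigma^2}{NT\mathcal E}\le\mathcal E,\qquad\min\Big\{\frac{\rho\Delta\nu^2}{R\mathcal E},\frac{\rho L\Delta^2\nu^2}{R^2\mathcal E^2}\Big\}\le\mathcal E .
\]
The decay stages consist of full epochs and take at most $S^2/(2\gamma\rho)=4S^2T\mathcal E/(\rho\Delta)$ iterations.
\end{proof}

\begin{Rem}
Theorem~\ref{thm:main} is false without the decay. On the convex function $f_i(x)=Lx^2/2$ with additive noise, a constant rate gives $\E[f'(\overline x^t)^2]\to L\gamma\sigma^2/(N(2-\gamma L))$ for every $I$. So $L$ cannot be replaced by $\rho$ in \eqref{eq:source} itself.
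\end{Rem}

\begin{Rem}
If the true negative curvature is so small that the decay becomes too long, one may use a larger $\rho$. For convex $f_i$, let $\bar S=\lceil\log_2(2T)\rceil$ and take $\rho=\bar S^2/(\gamma T)$. This is allowed when $\gamma LT\ge\bar S^2$ and $R\ge4\bar S^2$. Theorem~\ref{thm:main} then gives $O(\Delta/(\gamma T)+\bar S^2\Sigma^2/T)$ within $2T$ iterations. For $I=1$, the noise term is $\widetilde O(\sigma^2/(NT))$. \citet{AllenZhu18} obtained a noise term of this order by recursive regularization, and here it comes from the learning rates alone.
\end{Rem}

Fix a target $\E\Vert\nabla f\Vert^2\le\epsilon^2$ with $\epsilon^2\le\rho\Delta/(4S^2)$. Corollary~\ref{cor:rate} has the following consequences.

\begin{itemize}
\item {\bf Linear speedup with fewer iterations:} The required number of iterations per worker is of order
\[
\frac{L\Delta}{\epsilon^2}+\frac{\rho\Delta\sigma^2}{N\epsilon^4},
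\]
provided that $R$ meets the next requirement. The leading term is $L/\rho$ times smaller than the one given by \eqref{eq:source} or \eqref{eq:luo}. It has no logarithmic factor, and it is optimal among all stochastic gradient methods \citep{Arjevani23}.

\item {\bf Fewer communication rounds:} The required number of rounds is of order
\[
\frac{\rho\Delta}{\epsilon^2}+\min\Big\{\frac{\sqrt{\rho L}\,\Delta\nu}{\epsilon^3},\ \frac{\rho\Delta\nu^2}{\epsilon^4}\Big\}.
\]
Bound \eqref{eq:luo} gives $L\Delta\nu/\epsilon^3$ in place of the minimum, which is larger by a factor of at least $\sqrt{L/\rho}$.

\item {\bf When local steps beat large batches:} With enough local steps, $\nu^2=O(\kappa^2+\epsilon^2)$. Then $O(\frac{\rho\Delta}{\epsilon^2}(1+\kappa^2/\epsilon^2))$ rounds suffice, however large $L$ is. This is below the bound for mini-batch SGD if $1+\kappa^2/\epsilon^2\ll L/\rho$, and below the accelerated bound $\sqrt{\rho L}\Delta/\epsilon^2$ if $1+\kappa^2/\epsilon^2\ll\sqrt{L/\rho}$. We do not claim a linear speedup in this regime. For larger $\kappa/\epsilon$, those methods need fewer rounds than model averaging.
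\end{itemize}

\section{Extensions}

\subsection{Using the Curvature of the Average Loss}

The negative curvatures of the local losses may cancel in the average. The noise term can then be made to depend on the curvature of $f$ alone, at the price of one more drift term.

\begin{Assumption}\label{ass:avg}
Assumption~\ref{ass:basic} holds, except that convexity is required only of $f+\frac\rho2\Vert\cdot\Vert^2$. In addition, each $f_i-f$ has a $\tau$-Lipschitz gradient.
\end{Assumption}

The value $\tau=2L$ is always valid, and $\tau$ is small when the workers have similar Hessians.

\begin{Thm}\label{thm:avg}
Let Assumption~\ref{ass:avg} and \eqref{eq:step} hold, and let $\gamma\tau I\le1/4$. Then Algorithm~\ref{alg:decay} satisfies
\[
\E\Vert\nabla f(\y^S)\Vert^2=O\Big(\frac\Delta{\gamma T}+\rho\gamma\Sigma^2+\tau^2\gamma^2I^2\nu^2\Big).
\]
Consequently, Corollary~\ref{cor:rate} holds with $\tau\Delta/R+(\tau\Delta\nu/R)^{2/3}$ added to $\mathcal E$.
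\end{Thm}
\begin{proof}
The proof is given in the Supplement.
\end{proof}

Thus the factor $L^2$ in the drift term becomes $\rho L+\tau^2$. \citet{Luo25} also show that model averaging gains from similar Hessians, under an additional Lipschitz condition on the Hessian. Theorem~\ref{thm:avg} needs no such condition.

\subsection{A Lower Bound for Time-Varying Learning Rates and Intervals}

Since one decay helps, one might hope that a more elaborate schedule helps further. A {\bf $(T,R,X)$-schedule}, where $1\le X\le R\le T$, consists of at most $R$ epochs with at most $T$ iterations in total. Each epoch has its own length and its own learning rate in $(0,1/L]$, and ends with an averaging step. At most $X$ epochs have length one. We count these separately because they are mini-batch steps and cause no drift. The schedule may be random and may depend on the past of the run. We use $I=T/R$ in the definitions of $\nu$ and $\mathcal C$.

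\begin{Thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $0<\rho\le L$, $\Delta>0$, $\sigma,\kappa\ge0$ and $T,R,X$ be given. Then some problem satisfies Assumption~\ref{ass:basic} and $f(\x^0)-\inf f\le\Delta$ and is such that, for every $(T,R,X)$-schedule, with probability at least $1/2$,
\[
\Vert\nabla f(\x)\Vert^2\ge\frac c2\min\Big\{\mathcal C,\ \rho\Delta,\ \nu^2,\ \frac{L\Delta}X\Big\}
\]
for every convex combination $\x$ of the iterates. In this problem, the $f_i$ differ only by linear functions, and all stochastic gradients have norm at most $2(\kappa+\sigma)$.
\end{Thm}
\begin{proof}
The proof is given in the Supplement.
\end{proof}

In particular, neither identical Hessians nor bounded second moments remove the term $\mathcal C$.

\begin{Cor}\label{cor:tight}
Let $N\ge2$, let $I=T/R\ge2$ be an integer, and suppose that $R\ge\rho\Delta/\nu^2$ and $\mathcal E\le\rho\Delta/(4S^2)$. Over all $(2T,2R,1)$-schedules, the smallest worst-case value of $\E\Vert\nabla f\Vert^2$ at the output, under Assumption~\ref{ass:basic}, is $\Theta(\mathcal E)$.
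\end{Cor}
\begin{proof}
Algorithm~\ref{alg:decay} is such a schedule, so Corollary~\ref{cor:rate} gives the upper bound. For the lower bound, it suffices to treat each term of $\mathcal E$ separately.

The hypotheses imply $\rho\Delta/R\le\mathcal C\le\min\{\nu^2,\rho\Delta\}$. Hence Theorem~\ref{thm:lower} covers both $\mathcal C$ and $\rho\Delta/R$.

For the noise term we use the following result of \citet{Arjevani23}. If $\epsilon^2$ is at most a small constant times $\rho\Delta$, then every randomized algorithm needs $\Omega(\rho\Delta\sigma^2/\epsilon^4)$ unbiased gradients of variance $\sigma^2$ to reach $\E\Vert\nabla f\Vert\le\epsilon$ on all $\rho$-smooth functions with initial gap $\Delta$. Such a function, given to every worker, satisfies Assumption~\ref{ass:basic}. Since a schedule uses at most $2NT$ gradients, its error is $\Omega(\sqrt{\rho\Delta\sigma^2/(NT)})$.

Finally, give every worker the convex function $\phi$ of \eqref{eq:phi}, with $\epsilon^2=L\Delta/(6T)$ and no noise. Its initial gap is at most $\Delta$. The iterates move by at most $2T\epsilon/L<\Delta/(2\epsilon)$, so the gradient norm remains $\epsilon$.
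\end{proof}

\section{Example}

We report no experiments, but give a model for which all constants can be computed. It is known that width reduces negative curvature \citep{RichardsRabbat21}. Consider the two-layer network of width $W$
\[
\psi(\x;\mathbf a)=\frac1{\sqrt W}\sum_{j=1}^Wo_j\tanh\langle\x_{(j)},\mathbf a\rangle,
\]
with fixed signs $o_j$, trained weights $\x=(\x_{(1)},\ldots,\x_{(W)})$ and inputs $\Vert\mathbf a\Vert\le1$. Let $F_i=\ell(\psi)$, where $\ell(v)=\ln(1+e^{-yv})$ is the logistic loss for the label $y=\pm1$. The distributions $\mathcal D_i$ are arbitrary.

We have $\Vert\nabla\psi\Vert\le1$, and $\nabla^2\psi$ is block diagonal with norm at most $W^{-1/2}$. Moreover,
\[
\nabla^2F_i=\ell''\,\nabla\psi\nabla\psi^{\top}+\ell'\,\nabla^2\psi,\qquad|\ell'|\le1,\quad0\le\ell''\le1 .
\]
So $G=1$, $L=2$ and $\rho=W^{-1/2}$ are valid on the whole space, and $\Delta=\ln2$ is valid for $\x^0=\mathbf 0$. As $\epsilon\to0$, bounds \eqref{eq:source} and \eqref{eq:luo} require $O(1/(N\epsilon^4))$ iterations and $O(1/\epsilon^3)$ rounds at every width. Corollary~\ref{cor:rate} requires
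\[
O\Big(\frac1{W^{1/2}N\epsilon^4}\Big)\ \text{iterations}\qquad\text{and}\qquad O\Big(\frac1{W^{1/4}\epsilon^3}\Big)\ \text{rounds}.
\]

\section{Conclusion}

With a final learning rate decay, the leading sample cost of model averaging is governed by the negative curvature $\rho$, and its leading communication cost by $\sqrt{\rho L}$. The standard non-convex bounds have $L$ in both places. In the range of Corollary~\ref{cor:tight}, the new rate is optimal over schedules up to an absolute constant. Our schedule uses bounds on $\rho$ and $L$. Adapting to unknown or merely local curvature bounds is left open.

\newpage
\section{Supplement}

\subsection{Proof of Theorem~\ref{thm:avg}}

Replace every $\tf_i$ by $f+\frac\rho2\Vert\cdot\Vert^2$ in the definitions of $D_i$, $B^t$, $Z^t$, $\w_i$ and $\w$. Inequality \eqref{eq:coco} and Lemma~\ref{lm:gd} remain valid. Redefine $\mathbf b_i=\nabla(f_i-f)(\x_i^t)$, and let $\overline{\mathbf b}$ be the mean of these vectors. Since $\sum_i\nabla(f_i-f)(\xb^t)=\mathbf 0$, Assumption~\ref{ass:avg} gives
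\[
\frac1N\sum_{i=1}^N\E\Vert\mathbf b_i\Vert^2\le2\kappa^2+2\tau^2V^t,\qquad\E\Vert\overline{\mathbf b}\Vert^2\le\tau^2V^t .
\]
Relations \eqref{eq:dev} and \eqref{eq:contract} hold with the new definitions. Since $4I\eta^2\tau^2\le1/(4I)$, the recursion in Lemma~\ref{lm:drift} becomes
\[
V^{t+1}\le\Big(q+\frac1{4I}\Big)V^t-2\eta\E[B^t]+4\eta^2I\nu^2 .
\]
We have $(q+\frac1{4I})^I\le e^{7/4}<6$. Hence \eqref{eq:unroll} holds with $24$ in place of $10$, and \eqref{eq:Z} holds with $36$ in place of $15$. In addition, $\E\Vert\overline{\mathbf b}\Vert^2\le24U(\eta)$, where $U(\eta)=\tau^2\eta^2I^2\nu^2$.

In Lemma~\ref{lm:step}, the conditional mean is now $\theta(\xb^t-\z)-\eta\w-\eta\overline{\mathbf b}$, with $\theta=1+\eta\rho-\alpha$. By Young's inequality, for any $\omega\in(0,1]$, the expectation of the left side of that lemma is at most
\begin{align}
(1+\omega)\theta^2\,\E\Vert\xb^t-\z\Vert^2+2\E[Z^t]+\frac{48\eta^2}{\omega}U(\eta).\label{eq:step2}
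\end{align}

We now follow the proof of Theorem~\ref{thm:main} using \eqref{eq:step2}. In Step 1, take $\omega=\gamma\lambda/4$, so that $(1+\omega)\theta^2\le1-\gamma\lambda/4$. Telescoping $\Phi$ gives
\[
a_0\le\frac{8\Delta}{\gamma T}+288\lambda\gamma\Sigma^2+768\,U(\gamma).
\]
In Step 2, take $\omega=1/(SH)$. Unrolling gives
\[
r_k^2\le e^{3/2}s_k^2\Big(\frac{72\lambda\gamma\Sigma^2}S+48\,U(\gamma_k)\Big).
\]
Substitute both bounds into \eqref{eq:chain}. Since $\sum_kU(\gamma_k)\le U(\gamma)$, the first claim follows.

For the second claim, let $\mathcal E'$ be the enlarged rate and take $\gamma=\Delta/(8T\mathcal E')$. Then $\gamma\tau I\le1/8$ and $U(\gamma)\le(\tau\Delta\nu/R)^2/\mathcal E'^2\le\mathcal E'$. The other terms are bounded as in Corollary~\ref{cor:rate}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The hard loss is a long, gently sloping valley whose floor periodically narrows and widens. Workers that have drifted apart sit on the walls. Where the valley narrows, the walls push them backward. The use of a piecewise quadratic function to turn dispersion into bias follows \citet{Glasgow22}. Noise that points in a new direction at each iteration is used by \citet{DroriShamir20}.

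We may assume $\nu>0$. For a sufficiently small absolute constant $c$, set
\begin{gather*}
\epsilon^2=c\min\Big\{\mathcal C,\rho\Delta,\nu^2,\frac{L\Delta}X\Big\},\qquad h=\frac\Delta{200R\epsilon^2},\qquad\Lambda=\min\Big\{\frac L4,\frac1h\Big\},\\
w=\frac{h\nu}6,\qquad\ell=\frac{12\epsilon}\rho,\qquad\beta=\frac{2\epsilon}{\Lambda w}.
\end{gather*}
These parameters satisfy
\begin{align}
\rho\Lambda w^2\ge36\epsilon^2,\qquad\beta\le1.\label{eq:par}
\end{align}
To see the first inequality, note that
\[
\rho\Lambda w^2=\frac{\rho\nu^2}{36}\min\Big\{\frac{Lh^2}4,h\Big\}\ge\frac1{36}\min\Big\{\frac{\mathcal C^3}{400^2\epsilon^4},\frac{\mathcal C^2}{200\epsilon^2}\Big\}
\]
and that $\mathcal C\ge\epsilon^2/c$. For the second, if $\Lambda=L/4$ then the first gives $\beta^2\le\rho/(9\Lambda)\le1$. If $\Lambda=1/h$, then $\beta=12\epsilon/\nu\le12\sqrt c\le1$.

We define three scalar functions. The slope of the valley is given by
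\begin{align}
\phi(0)=0,\qquad\phi'(a)=\min\Big\{0,\ -\epsilon+\frac L6\Big(a-\frac\Delta{2\epsilon}\Big)_+\Big\}.\label{eq:phi}
\end{align}
The wall is given by $\Psi(0)=0$ and $\Psi'(v)=\Lambda\min\{v_+,w\}$. The radius of the floor is the $4\ell$-periodic function $b$ with minimum value $w$ whose derivative equals $-\beta$ on $[0,\ell]$, equals $\beta$ on $[2\ell,3\ell]$, and interpolates linearly on $[\ell,2\ell]$ and $[3\ell,4\ell]$. Its oscillation is $\frac32\beta\ell$, which is at most $w$ by \eqref{eq:par}. Thus $w\le b\le2w$.

Write $\x=(a,\y)$ with $a\in\mathbb R$ and $\y\in\mathbb R^2\times\mathbb R^{n}$, where $n=(NT)^2$. Let $\mathbf v_1,\ldots,\mathbf v_N$ be unit vectors in the factor $\mathbb R^2$ with sum zero. Let $\zeta$ be uniform on the signed coordinate vectors of the factor $\mathbb R^n$. Take $\x^0=\mathbf 0$ and
\[
f(a,\y)=\phi(a)+\Psi\big(\Vert\y\Vert-b(a)\big),\qquad F_i(a,\y;\zeta)=f(a,\y)+\langle\kappa\mathbf v_i+\sigma\zeta,\y\rangle .
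\]

\begin{Lem}\label{lm:inst}
This problem satisfies Assumption~\ref{ass:basic}, $f(\x^0)-\inf f\le\Delta$ and $\Vert\nabla F_i\Vert\le2(\kappa+\sigma)$. Moreover, $\Vert\nabla f(a,\y)\Vert^2\ge\epsilon^2/2$ whenever $a\le\Delta/(2\epsilon)$.
\end{Lem}
\begin{proof}
The noise and dissimilarity conditions are immediate. The wall term vanishes for $\Vert\y\Vert\le w$ and has a locally Lipschitz gradient. With $\hat\y=\y/\Vert\y\Vert$, its Hessian is almost everywhere
\[
\Psi''\begin{pmatrix}-b'\\ \hat\y\end{pmatrix}\begin{pmatrix}-b'\\ \hat\y\end{pmatrix}^{\!\top}+\begin{pmatrix}-\Psi'b''&0\\0&\frac{\Psi'}{\Vert\y\Vert}(\mathrm{Id}-\hat\y\hat\y^\top)\end{pmatrix}.
\]
The first matrix has eigenvalues in $[0,2\Lambda]$. In the second, $|\Psi'b''|\le2\Lambda w\beta/\ell=\rho/3$ and $0\le\Psi'/\Vert\y\Vert\le\Lambda$. Since $0\le\phi''\le L/6$ and $\Lambda\le L/4$, the Hessian of $f$ has eigenvalues in $[-\rho/3,L]$. This proves the curvature condition.

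Next, $f(\x^0)=0$ and $\inf f=-\Delta/2-3\epsilon^2/L\ge-\Delta$. The partial derivatives satisfy
\[
\partial_af=\phi'-\Psi'b',\qquad\Vert\nabla_\y f\Vert=\Psi'\le\Lambda w\le\nu/6,\qquad|\Psi'b'|\le2\epsilon .
\]
Hence $\Vert\nabla f\Vert\le3\epsilon+\nu/6\le\nu\le\kappa+\sigma$, which bounds $\Vert\nabla F_i\Vert$. Finally, if $a\le\Delta/(2\epsilon)$, then $\phi'=-\epsilon$, and so
\[
\epsilon\le|\partial_af|+\beta\Vert\nabla_\y f\Vert\le\sqrt2\,\Vert\nabla f\Vert .\qedhere
\]
\end{proof}

Draw all $NT$ samples in advance. With probability at least $1-\binom{NT}2/n\ge1/2$, they use distinct coordinates. The rest of the proof is deterministic on this event, so it applies to every schedule. Call an iteration {\bf saturated} if all workers evaluate their gradients at points where $\Psi'=\Lambda w$.

\begin{Lem}\label{lm:sat}
On this event, all workers always have the same $a$ and the same $\Vert\y_i\Vert$. In an epoch with rate $\eta\ge hR/T$, the iteration that follows the first $k$ iterations is saturated whenever $\eta k\ge h$.
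\end{Lem}
\begin{proof}
We argue by induction. Suppose an epoch starts from a common $\overline\y$ in the span of the earlier samples. While the workers agree on $a$ and $\Vert\y_i\Vert$, they make the same update to $a$. They also multiply $\y_i$ by the same factor $1-\eta\Psi'/\Vert\y_i\Vert\in[q,1]$, where $q=1-\eta\Lambda$, before subtracting $\eta(\kappa\mathbf v_i+\sigma\zeta)$. (The factor is $1$ if $\y_i=\mathbf 0$.) After $k$ iterations, therefore,
\[
\y_i=\mu_0\overline\y-\eta\sum_{j=1}^k\mu_j\big(\kappa\mathbf v_i+\sigma\zeta_i^j\big),\qquad\mu_j\ge q^{k-j},
\]
with coefficients that do not depend on $i$. The vectors $\overline\y,\mathbf v_i,\zeta_i^1,\ldots,\zeta_i^k$ are orthogonal, so the norms $\Vert\y_i\Vert$ again agree. Averaging cancels the $\mathbf v_i$, so the next epoch also starts in the span of the earlier samples. This completes the induction.

If $\eta k\ge h$, then $1-q^{2k}\ge1-q^k\ge1-e^{-\Lambda h}\ge\Lambda h/2$, because $\Lambda h\le1$. By orthogonality and $1-q^2\le2\eta\Lambda$,
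\[
\Vert\y_i\Vert^2\ge\kappa^2\eta^2\Big(\frac{1-q^k}{1-q}\Big)^2+\sigma^2\eta^2\,\frac{1-q^{2k}}{1-q^2}\ge\frac{\kappa^2h^2}4+\frac{\sigma^2\eta h}4\ge\frac{h^2\nu^2}4=9w^2 .
\]
Since $b\le2w$, we have $\Vert\y_i\Vert-b(a)\ge w$, and so $\Psi'=\Lambda w$.
\end{proof}

{\bf Main Proof of Theorem~\ref{thm:lower}:} Call an iteration {\bf paired} if it is the first iteration of an epoch that has rate greater than $h$ and length at least two. By Lemma~\ref{lm:sat}, its successor is saturated and has the same rate. Call an iteration {\bf free} if it is neither saturated nor paired.

We first bound the sum $\Gamma$ of the learning rates of all free iterations, using Lemma~\ref{lm:sat}.
\begin{itemize}
\item Epochs with rate below $hR/T$ contribute at most $hR$ in total.
\item An epoch with rate $\eta\in[hR/T,h]$ contributes at most $h+\eta\le2h$.
\item An epoch with rate above $h$ contributes only if it has length one, and then at most $1/L$.
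\end{itemize}
Hence
\begin{align}
\Gamma\le3hR+X/L.\label{eq:Gamma}
\end{align}

An iteration with rate $\eta$ changes $a$ by $\eta(-\phi'+\Psi'b')$, which is at most $3\epsilon/L\le\ell/4$. For $j\ge1$, call $[4j\ell,(4j+1)\ell]$ the $j$-th barrier. On a barrier, $b'=-\beta$. An iteration that starts there changes $a$ by at most $\eta\epsilon$, and by at most $-\eta\epsilon$ if it is saturated.

Suppose that $a$ passes the right end of a barrier. Consider the iterations that follow its last entry from the left, up to and including the first one that passes the right end. All of them start in the barrier, and together they increase $a$ by at least $3\ell/4$. The gain of each paired iteration among them is cancelled by its successor. The only possible exception is the final iteration, whose gain is at most $\ell/4$. Saturated iterations give no gain. The free iterations must therefore gain at least $\ell/2$, so their rates sum to at least $\ell/(2\epsilon)$.

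Different barriers use different iterations, so at most $2\epsilon\Gamma/\ell$ barriers are passed. By \eqref{eq:Gamma}, every iterate satisfies
\[
a\le8\epsilon\Gamma+5\ell\le24\epsilon hR+\frac{8\epsilon X}L+\frac{60\epsilon}\rho\le(0.12+68c)\frac\Delta\epsilon\le\frac\Delta{2\epsilon}.
\]
The same bound holds for every convex combination of the iterates. Lemma~\ref{lm:inst} now gives $\Vert\nabla f\Vert^2\ge\epsilon^2/2$ at all such points.\qed

\end{document}
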